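# Online Oblivious Routing Against a Changing Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online oblivious routing, a routing is fixed each night before the next day's demands are known. Bansal, Blum, Chawla and Meyerson showed how to come within $1+\epsilon$ of the best routing that never changes. We compete with the best *sequence* of routings when both sides pay for reconfiguration. Moving traffic between two routes costs their edit distance, which in an acyclic network is the total charge of the links on which they differ.

For every directed or undirected network, we give a deterministic algorithm whose total cost is at most $1+\epsilon$ times the congestion cost of any sequence, plus $O(\epsilon^{-1}\log^4(n/\epsilon))$ times its reconfiguration cost, plus a term independent of the number of days. Earlier methods lose a factor polynomial in $n$. We assume that the charges are polynomially related and that changing a link costs at least as much as using it for a day. In networks with cycles our routes may revisit nodes.

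We also consider a flat fee per changed route. In undirected unit-capacity networks with bounded normalized demands, losing a factor $O(k)$ in congestion allows a factor $\tilde O(n^{1/k})$ in fees. For fixed $k$ this is optimal up to the constant in the exponent. In the same setting, the worst-case time needed to become $O(k)$-competitive with the best static routing is $n^{2+\Theta(1/k)}$ days.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Routing and layout

**Keywords:** Oblivious Routing, Reconfiguration, Metrical Task Systems, Online Shortest Paths

## 1. INTRODUCTION

A network operator usually has to choose routes before seeing the traffic. An oblivious routing makes this choice once. In an undirected graph, one routing is within $O(\log n)$ of the optimal congestion for all demands [21], and in any graph the best such guarantee can be computed in polynomial time [3]. Bansal, Blum, Chawla and Meyerson [4] let the operator choose again every night. The cost of a day is the congestion incurred, divided by the least congestion possible for that day's demands. With unit capacities, their algorithm comes within $1+\epsilon$ of the best static routing after $O(n^6/\epsilon^2)$ days.

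This guarantee leaves out two things. Traffic patterns shift, so over a long period the best static routing may be no better than an oblivious one. Also, the algorithm may move all the traffic every night for free. Both are addressed by charging for reconfiguration and comparing with the best sequence of routings in hindsight.

Our main result (Theorem 1) is that this stronger benchmark can be matched up to $1+\epsilon$ in congestion and a polylogarithmic factor in reconfiguration, with an additive constant. Reconfiguration is charged link by link, through the edit distance between old and new routes. The charges must be polynomially related, and no smaller than the cost of one day's use of the link. The theorem rests on a polylogarithmically competitive algorithm for online shortest paths with such switching costs, a task system with exponentially many states (Theorem 2 and Corollary 6). It also shows that when demands are announced in advance, a $(1+\epsilon)$-optimal multicommodity flow can be maintained with polylogarithmically competitive rerouting (Corollary 7).

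If each changed route pays a flat fee regardless of its length, no such result is possible. For undirected unit-capacity networks we give a trade-off of $O(k)$ in congestion against $\tilde O(n^{1/k})$ in fees, provided the fee is at least the largest normalized demand. For fixed $k$ it is tight up to the constant in the exponent (Theorems 8 and 10). This bears on the question in [4] about the rate of convergence. At bounded degree, $\tilde O(n^{1/k})$ days per communicating pair suffice to be $O(k)$-competitive with the static optimum.

Gradient descent, the method of [4], updates a vector of edge flows. It has no control over how far along a route a local correction spreads. We instead describe a route recursively, by a middle edge and two shorter routes, and place a separate learner at every possible subproblem. Learners for long subroutes move slowly and learners for short ones move quickly, so each level of the recursion spends only a small fraction of the congestion cost on rerouting. The main step of the analysis shows that every changing route has a recursive description whose large pieces rarely change.

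### 1.1 Related Work

Zinkevich [24] bounds the regret of gradient descent against a moving comparator. Convex functions can be chased with a ratio linear in the dimension [1, 23], and a metrical task system [8] with $S$ states has ratio $O(\log^2S)$ [9]. Blum and Burch [7] obtain guarantees of the form used here for experts with a uniform switching cost. Applied to routing, these results lose polynomial factors, because the dimension is polynomial and the number of paths is exponential.

The closest polylogarithmic results are those of Buchbinder, Chen and Naor [10] for covering problems, Gupta, Talwar and Wieder [16] for matroid bases, and Bhattacharya, Buchbinder, Levin and Saranurak [6] for mixed packing and covering. The covering methods can maintain *reserved capacities* that support a flow. They do not bound the movement of the flow, since changing one reservation can shift traffic along a long path. Awerbuch et al. [2] keep congestion within $O(\log n)$ of optimal using $O(\log n)$ reroutings per circuit. Ghavidel et al. [15] describe a recent system that reoptimizes whenever demands change.

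We borrow several ideas. Recursion on midpoints goes back to Savitch [22], and Kumabe and Yoshida [19] use it to make shortest paths stable under changes of weights. Composing local learners is familiar from task systems on trees [5] and from counterfactual regret minimization [25]. Our local rule is a variant of the share updates of [18, 7]. The reduction from congestion to linear losses is from [4].

The flat-fee result uses Räcke's duality between length and congestion [21] and the random partitions of [11, 12, 20]. Low-step flow emulators [17] also replace long paths by a few precomputed pieces. They approximately preserve lengths, which we do not, but they lose more than a constant in congestion.

Section 2 defines the model. Section 3 treats a single path and Section 4 treats routing. Section 5 considers other ways of charging, and Section 6 lists open questions.

## 2. FRAMEWORK AND NOTATION

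Let $G=(V,E)$ be a directed or undirected graph with $n$ nodes, at most $n^2$ edges, and capacities $c_e>0$. Parallel edges are allowed, and an undirected edge gives two arcs. A commodity $i$ is an ordered pair of nodes joined by a path.

A **route** $r_i$ is a finitely supported distribution on walks between the endpoints of $i$. We write $r_i(e)$ for the expected number of traversals of $e$. A **routing** $r$ has one route per commodity. Its congestion on a demand vector $d$ is $\max_e\sum_i d_ir_i(e)/c_e$.

As in [4], we **normalize** each nonzero demand vector, once it is revealed, so that its optimal congestion is 1. The congestion of $r$ is then its competitive ratio on $d$, which we denote by $\mathrm{cost}_d(r)$. On day $t$ the algorithm fixes $r^t$ and then sees $d^t$.

Commodity $i$ has a known **charge** $w_i(e)>0$ for adding $e$ to a walk or removing it. An **alignment** of two walks is an order-preserving matching between equal arcs. Its weight is the total charge of the unmatched arcs. The **edit distance** $\mathrm{ed}(P,Q)$ is the least weight of an alignment. It is a metric, and in an acyclic graph it is the charge of $P\triangle Q$. For two distributions on walks, $\mathrm{ed}$ is the least expected edit distance over all couplings. Put

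$$\mathrm{move}(r,r')=\sum_i \mathrm{ed}(r_i,r'_i),\qquad M(q)=\sum_{t<T}\mathrm{move}(q^t,q^{t+1}).$$

If charges could be arbitrarily small, the benchmark would have cost 1 every day almost for free, and an online algorithm could not beat the oblivious ratio. We therefore assume

$$w_i(e)\ \ge\ d_i^t/c_e\qquad\text{for all } i,e,t. \tag{1}$$

With unit capacities and maximum degree $\Delta$, any charges of at least $\Delta$ satisfy (1).

Let $U$ be the largest ratio between two charges of one commodity. Let $W=n\sum_i\max_e w_i(e)$, summed over the commodities that ever have positive demand.

**THEOREM 1.** *Let $0<\epsilon\le1$. There is a deterministic online algorithm such that, for every demand sequence satisfying (1) and every sequence $q^1,\dots,q^T$ of routings on simple paths,*

$$\sum_{t\le T}\Big[\mathrm{cost}_{d^t}(r^t)+\mathrm{move}(r^t,r^{t+1})\Big]\le(1+\epsilon)\sum_{t\le T}\mathrm{cost}_{d^t}(q^t)+O\!\Big(\frac{\log^4(nU/\epsilon)}{\epsilon}\Big)\big(M(q)+W\big).$$

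*Each day it solves one linear program, to normalize the demands, and performs a number of arithmetic operations polynomial in $n$ and $U$.*

Taking $q$ constant recovers $(1+\epsilon)$-competitiveness with the static optimum.

## 3. ONLINE SHORTEST PATHS WITH SWITCHING COSTS

Fix a directed multigraph with at most $m$ nodes and $m$ arcs, and charges $1\le w(e)\le U$. Fix a source and a sink joined by a walk of at most $L$ arcs. On day $t$ the algorithm chooses a distribution $Q^t$ on source-sink walks and then sees losses $0\le\ell^t(e)\le w(e)$. The loss of a walk is the sum over its arcs, with multiplicity. The loss of a distribution is the expectation.

**THEOREM 2.** *Let $0<\epsilon\le1$ and $\Lambda=\log(2mLU/\epsilon)$. There is a deterministic algorithm such that, for every sequence $P^1,\dots,P^T$ of source-sink walks with at most $L$ arcs each,*

$$\sum_{t\le T}\big[\ell^t(Q^t)+\mathrm{ed}(Q^t,Q^{t+1})\big]\le(1+\epsilon)\sum_{t\le T}\ell^t(P^t)+O\!\Big(\frac{\Lambda^4}{\epsilon}\Big)\Big(LU+\sum_{t<T}\mathrm{ed}(P^t,P^{t+1})\Big).$$

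*The same holds when each $P^t$ is a distribution on such walks. The number of arithmetic operations per day is polynomial in $m,L,U$.*

Rounding the charges up decreases no edit distance and at most doubles each. So assume that the charges and $U$ are integers. Set

$$N=2LU,\qquad J=\lfloor\log_{6/5}N\rfloor+1,\qquad \eta=\frac{\epsilon}{12J}.$$

**Gates.** A gate is a triple $g=(u,v,B)$ of two nodes and an integer budget $0\le B\le N$. It produces a random walk from $u$ to $v$. The gate $(u,u,0)$ produces the empty walk. A gate with $B\ge1$ has two kinds of **options**:

(a) a single child $(u,v,B')$, with $B'\le5B/6$;

(b) an arc $e=(x,y)$ and two children $(u,x,B_1)$ and $(y,v,B_2)$, with $B_1,B_2\le5B/6$ and $B_1+w(e)+B_2\le B$.

Working upward in $B$, we discard the gates $(u,v,0)$ with $u\ne v$, the options with a discarded child, and the gates of positive budget left without options.

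Every remaining gate of positive budget holds a distribution $\pi$ on its options, initially uniform. To produce a walk it draws an option, draws walks independently from that option's children, and concatenates the pieces. By induction, every walk it produces has charge at most $B$.

**The algorithm.** The distribution $Q^t$ is the one produced by the root gate $(\text{source},\text{sink},N)$. After seeing $\ell^t$, do the following.

1. Working upward in $B$, compute the expected loss $\ell^t(g)$ of every gate and $\ell^t(o)$ of every option, under the distributions of day $t$.
2. At every gate $g$ with budget $B\ge1$ and $K$ options, put $x_o=\ell^t(o)/B$ and $\mu=\eta\,\ell^t(g)/B$, and update

$$\pi'_o=(1-\eta x_o)\,\pi_o+\mu\,\frac{\pi_o+\eta/K}{1+\eta}. \tag{2}$$

Since $\ell^t\le w$, we have $x_o\in[0,1]$. Since $\mu=\eta\sum_o\pi_ox_o$, the vector $\pi'$ is a distribution. Every gate is updated, whether or not the root currently uses it. There are at most $m^2(N+1)$ gates, each with at most $K_{\max}=2m(N+1)^2$ options. The expected use of each arc is found by one more pass over the gates.

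The first lemma says that a gate competes with each of its options on every interval of days. Let $\beta=\eta^{-1}\ln(1+K_{\max}/\eta)$.

**LEMMA 3.** *For every gate $g$ with budget $B\ge1$, every option $o$ of $g$, and every interval $I$,*

$$\sum_{t\in I}\ell^t(g)\le e^{4\eta}\Big(\sum_{t\in I}\ell^t(o)+\beta B\Big).$$

**Proof:** Let $y=\pi_o+\eta/K$. By (2),

$$y'\ge y\Big(1-\eta x_o+\frac{\mu}{1+\eta}\Big)\ge y\,(1-\eta x_o)\Big(1+\frac{\mu}{1+\eta}\Big).$$

Both $\eta x_o$ and $\mu$ lie in $[0,\eta]$, so

$$\ln y'-\ln y\ge\frac{\mu}{(1+\eta)^2}-\frac{\eta x_o}{1-\eta}.$$

Since $\eta/K\le y\le1+\eta/K$ at all times, the left sides sum over $I$ to at most $\ln(1+K/\eta)$. Multiply by $B(1+\eta)^2/\eta$ and use $(1+\eta)^2/(1-\eta)\le e^{4\eta}$. ■

Next we bound the movement by the loss.

**LEMMA 4.** *If $g$ has budget $B<(6/5)^j$, then its distributions on days $t$ and $t+1$ are at edit distance at most $2\eta j\,\ell^t(g)$.*

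**Proof:** We use induction on $j$. The claim is trivial when $B=0$, which covers $j=0$. Otherwise, couple the two days as follows. Suppose option $o$ was drawn on day $t$. With probability $1-\eta x_o$, keep it and couple its children recursively and independently. With the remaining probability, draw a new option $o'$ with probability $(\pi_{o'}+\eta/K)/(1+\eta)$, and draw its walk afresh using the distributions of day $t+1$. By (2), the result has the correct distribution.

A fresh draw has total probability $\mu$ and costs at most $2B$, so it contributes at most $2\eta\,\ell^t(g)$. Children have budgets below $(6/5)^{j-1}$, and edit distance is subadditive under concatenation. Hence the kept options contribute at most $\sum_o\pi_o\,2\eta(j-1)\ell^t(o)=2\eta(j-1)\ell^t(g)$. ■

It remains to follow a changing walk. A **history** on an interval $I$ is a sequence $(P^t)_{t\in I}$ of walks with common endpoints, together with an alignment of each consecutive pair. Unmatched arcs of the earlier walk are *deleted*, and those of the later walk are *inserted*. The **edit weight** of the history is the total charge of all deletions and insertions. Its **volume** is the charge of its first walk plus that of all insertions. Restricting a history to a subinterval does not increase its volume.

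**LEMMA 5.** *Consider a history of walks from $u$ to $v$ on $I$, with edit weight $D$ and volume at most $B$. Suppose that the integer $B$ satisfies $B\le N$ and $B<(6/5)^j$. Then $g=(u,v,B)$ was not discarded, and*

$$\sum_{t\in I}\ell^t(g)\le e^{4\eta j}\Big(\sum_{t\in I}\ell^t(P^t)+\beta\big(jB+3j(j+1)D\big)\Big).$$

**Proof:** We use induction on $j$. If $B=0$, the walks are empty, $u=v$, and $g$ has no loss. Let $B\ge1$.

Cut $I$ greedily into maximal *phases*, each with internal edit weight at most $B/6$. Each phase but the last, together with the transition that follows it, has edit weight more than $B/6$. So there are at most $1+6D/B$ phases. For each phase we choose one option. Let $A\le B$ be the charge of the first walk of the phase.

*Case 1: $A\le B/2$.* The volume $B'$ of the phase is at most $B/2+B/6$. Choose option (a) with child $(u,v,B')$, and give that child the history of the phase.

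*Case 2: $A>B/2$.* Lay the arcs of the first walk along $[0,A]$, each with length equal to its charge. The arcs that meet $(A/3,2A/3)$ have total charge at least $A/3>B/6$. So one of them, say $e=(x,y)$, is not deleted during the phase.

Alignments preserve order, so this occurrence of $e$ splits the phase into a history from $u$ to $x$ and a history from $y$ to $v$. Their volumes $B_1,B_2$ are each at most $2A/3+B/6\le5B/6$. Moreover, $B_1+w(e)+B_2$ is the volume of the phase, which is at most $B$. Choose the corresponding option (b), and give the two histories to its children.

In both cases induction applies to the children. So the chosen option $o$ was not discarded, and neither was $g$. The children's budgets sum to at most $B$, and their edit weights sum to the edit weight $D'$ of the phase. With sums taken over the phase, induction gives

$$\sum\ell^t(o)\le e^{4\eta(j-1)}\Big(\sum\ell^t(P^t)+\beta\big((j-1)B+3(j-1)jD'\big)\Big).$$

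By Lemma 3,

$$\sum\ell^t(g)\le e^{4\eta j}\Big(\sum\ell^t(P^t)+\beta\big(jB+3(j-1)jD'\big)\Big).$$

Summed over the phases, the coefficient of $\beta$ is at most $j(B+6D)+3(j-1)jD=jB+3j(j+1)D$. ■

**Proof of Theorem 2:** Align consecutive walks optimally, and let $D$ be the total edit weight. Cut the days greedily into maximal runs with internal edit weight at most $N/2$. There are at most $1+2D/N$ runs. Every walk has charge at most $N/2$, so every run has volume at most $N$. Applying Lemma 5 to the root on each run gives

$$\sum_t\ell^t(Q^t)\le e^{4\eta J}\Big(\sum_t\ell^t(P^t)+\beta\big(JN+(3J^2+5J)D\big)\Big).$$

By Lemma 4, adding the movement multiplies this bound by at most $1+2\eta J$. We have $(1+2\eta J)e^{4\eta J}\le e^{\epsilon/2}\le1+\epsilon$, together with $J=O(\Lambda)$ and $\beta=O(\Lambda^2/\epsilon)$. This proves the inequality.

If the $P^t$ are distributions, join optimal couplings of consecutive days into a Markov chain. Apply the inequality to each trajectory and take expectations. ■

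In the usual task system model, the algorithm sees each task before it moves. No upper bound on the losses is then needed.

**COROLLARY 6.** *Suppose that the losses are arbitrary nonnegative numbers, fixed in advance, and that $\ell^t$ is shown before day $t$. Then a randomized algorithm that holds one walk at a time satisfies the inequality of Theorem 2 in expectation. In particular, in an acyclic graph with unit charge per added or removed arc, online shortest path with switching costs has competitive ratio $O(\log^4 m)$.*

**Proof:** The coupling in Lemma 4 is a Markov step on the tree of drawn options, so we can simulate a single random trajectory. Split $\ell^t$ into equal parts, each at most $w$, and feed them in turn. Among the walks held during these steps, play the one with the least $\ell^t$. Its loss is at most the sum of the simulated losses. The walks played form a subsequence of the trajectory, so the triangle inequality bounds their movement. ■

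A factor $\Omega(\log m)$ is necessary here, since parallel arcs give the uniform task system [8].

## 4. ONLINE OBLIVIOUS ROUTING

Each commodity runs the algorithm of Section 3 with $L=n$, measuring charges and losses in units of its smallest charge. The resulting distributions form $r^t$. After day $t$, let $e^t$ be a most congested edge. Commodity $i$ receives the loss $\ell^t_i$ that equals $d_i^t/c_{e^t}$ on the arcs of $e^t$ and zero elsewhere. This is the linearization of [4].

**Proof of Theorem 1:** By (1), the losses are at most the charges. For any routing $q$, the sum $\sum_i\ell_i^t(q_i)$ is the congestion of $q$ on the edge $e^t$. Therefore

$$\sum_i\ell_i^t(r_i^t)=\mathrm{cost}_{d^t}(r^t),\qquad\sum_i\ell_i^t(q_i^t)\le\mathrm{cost}_{d^t}(q^t). \tag{3}$$

A commodity that never has demand incurs no loss and never moves. Apply Theorem 2 to each of the others and add the inequalities. ■

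The theorem also bounds reconfiguration alone, under a hard limit on congestion.

**COROLLARY 7.** *Fix $\tau\ge1$, $0<\epsilon\le1$ and arbitrary positive charges. Suppose that $d^t$ is announced before $r^t$ is chosen. There is an online algorithm with cost at most $(1+\epsilon)\tau$ on every day, and*

$$M(r)\le O\big(\epsilon^{-1}\log^4(nU/\epsilon)\big)\,\big(M(q)+W\big)$$

*for every sequence $q$ of routings on simple paths that has cost at most $\tau$ on every day.*

**Proof:** Normalized demands are at most the total capacity, and the conclusion is unchanged when all charges are scaled. So we may assume (1). Run the algorithm of Theorem 1 with parameter $\epsilon/2$. On day $t$, feed it $d^t$ repeatedly as long as its current routing has cost above $(1+\epsilon)\tau$, and then play that routing.

Let $S$ be its total cost over any finite initial sequence of fed steps, and let $M'$ be its movement in those steps. On these steps $q$ has total cost at most $S/(1+\epsilon)$ and, by the triangle inequality, movement at most $M(q)$. Theorem 1 gives

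$$M'+\frac{\epsilon}{4}S\le O\big(\epsilon^{-1}\log^4(nU/\epsilon)\big)\big(M(q)+W\big).$$

A valid $q$ always exists, namely the daily optimum, and each fed step adds at least 1 to $S$. So the repetition stops. The routings played are a subsequence of those simulated, so $M(r)\le M'$. ■

## 5. EXTENSIONS

### 5.1 A flat fee per route

Suppose now that rerouting costs the same however many links change. Let $\mathrm{chg}(r,r')$ be the sum over commodities of the total variation distance between $r_i$ and $r'_i$. Theorem 1 loses a factor $n$ under this measure, since one change may replace a whole path. In undirected graphs the loss can be reduced to any fixed power of $n$, at a constant price in congestion.

**THEOREM 8.** *Let $G$ be connected and undirected with unit capacities, and let $1\le k\le\log_2n$. Let $\lambda$ be a known upper bound on the normalized demands $d_i^t$, for example the maximum degree. There is an online algorithm such that, for every sequence $q$ of routings on simple paths,*

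$$\sum_{t\le T}\big[\mathrm{cost}_{d^t}(r^t)+\lambda\,\mathrm{chg}(r^t,r^{t+1})\big]\le O(k)\sum_{t\le T}\mathrm{cost}_{d^t}(q^t)+O(\lambda n^{1/k}\log^7n)\Big(p+\sum_{t<T}\mathrm{chg}(q^t,q^{t+1})\Big).$$

*Here $p\le n^2$ is the number of commodities that ever have positive demand. The algorithm takes polynomially many operations per day, after a randomized polynomial-time preprocessing step that succeeds with high probability.*

Every day costs at least 1. So the algorithm is $O(k)$-competitive with the static optimum after $\lambda p\,n^{1/k}\log^7n$ days.

The proof uses a structural lemma, proved in the appendix. The lemma replaces each path by a few standard pieces, without looking at the other paths.

**LEMMA 9.** *For $G$ and $k$ as in Theorem 8, there is a set $\mathcal S$ of polynomially many simple paths with the following property. Each simple path $P$ can be assigned a random walk $\hat P$ with the same endpoints, so that:*

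*(i) $\hat P$ is always a concatenation of at most $h=O(n^{1/k}\log^3n)$ members of $\mathcal S$, each used in either direction;*

*(ii) whenever nonnegative weights on the paths $P$ have congestion at most 1, the same weights on the distributions $\hat P$ have congestion $O(k)$.*

*Such a set can be found in randomized polynomial time with high probability.*

**Proof of Theorem 8:** Form a directed multigraph on $V$ with one arc of charge $\lambda$ for each direction of each member of $\mathcal S$. Each commodity runs Theorem 2 on this graph with $L=h$ and $\epsilon=1$, and expands its walks into $G$. For commodity $i$, an arc has loss $d_i^t\le\lambda$ if its path contains $e^t$, and zero otherwise. Then (3) holds for expanded routings. Distinct walks in the new graph are at edit distance at least $\lambda$, so the algorithm's movement there is at least $\lambda\,\mathrm{chg}(r^t,r^{t+1})$.

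Let $\hat q^t$ be the image of $q^t$ under $P\mapsto\hat P$. By (ii), its cost is $O(k)\,\mathrm{cost}_{d^t}(q^t)$. The same random map is used every day, so it does not increase total variation distance. By (i), the movement from $\hat q^t$ to $\hat q^{t+1}$ is therefore at most $2h\lambda\,\mathrm{chg}(q^t,q^{t+1})$. Add the inequalities of Theorem 2 over the $p$ commodities. ■

The next theorem shows that an exponent of order $1/k$ is necessary, even if the algorithm reroutes for free.

**THEOREM 10.** *For every integer $k\ge1$ and infinitely many $n$, there is an undirected unit-capacity graph on $n$ nodes and a random sequence of $T=n^{2+1/k}/2^{O(k)}$ demand vectors with the following properties. All normalized demands are at most $2^k$. Some static routing has cost at most $3/2$ on every day. Every online algorithm has expected cost at least $k/12$ on every day.*

**Proof:** *The graph.* Fix a large integer $a$. Let $G_0$ be one edge. Let $G_j$ consist of $2a$ *cells* in series, where a cell consists of two copies of $G_{j-1}$ in parallel, called its *branches*. Then $G_j$ has $(4a)^j$ edges, and its midpoint is at distance $(2a)^j/2$ from each terminal. The *even* unit flow through $G_j$ splits equally in every cell and puts $2^{-j}$ on each edge.

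Start with $G_k$ and put $\nu=(4a)^k$. For $1\le j\le k$, attach $(4a)^j$ sources to the midpoint of each copy of $G_j$, each by $2^{j-1}$ parallel edges. This gives $\nu$ sources per level. Attach $\nu$ sinks to the right terminal of $G_k$, each by $2^k$ parallel edges. Then $2\nu\le n\le(k+3)\nu$, and there are at most $n^2$ edges.

A *triple* consists of a source, a sink, and a cell of the source's copy. There are $S=2a\nu^2$ triples per level. Give each triple an independent uniform secret bit, which names one branch of its cell.

*The demands.* Each day start from $X_k=G_k$. For $j=k,\dots,1$, draw a uniformly random source of $X_j$, sink, and cell of $X_j$. Request $2^{j-1}$ units between the source and the sink. Let $X_{j-1}$ be the branch named by the triple's bit. The process ends at an edge $X_0$.

*The static routing.* A pair goes right from its midpoint. In each cell of its own copy, it uses the even flow through the branch not named by its bit. It then crosses the remaining cells of the enclosing copies evenly. Attaching edges are also used evenly.

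Consider an edge of $X_j$ outside $X_{j-1}$. Requests above level $j$ avoid it. The request of level $j$ puts at most 1 on it. Lower levels put at most $\sum_{i<j}2^{i-1-j}<1/2$ on it. The edge $X_0$ carries nothing, and attaching edges carry at most 1. So the congestion is at most $3/2$. The edges at the sources force congestion at least 1. Hence the optimal congestion lies in $[1,3/2]$, and the static routing has cost at most $3/2$.

*The online algorithm.* Condition on all earlier triples and their bits, and on today's routing. Let $Y$ be the sum over $j$ of $2^{j-1}$ times the probability that the route of today's level-$j$ pair contains $X_0$. The congestion is at least $Y$, and $Y\le2^k$.

Suppose first that today's bits were fresh coin flips. Given $X_j$ and the level-$j$ pair, the edge $X_0$ would be uniform in $X_j$. Every walk of that pair contains at least $(2a)^j/2$ of the $(4a)^j$ edges of $X_j$. Each level would contribute at least $1/4$, giving $\mathbb E Y\ge k/4$.

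In this modified process the triple at each level is uniform. The process can be coupled with the real one unless it draws a triple used on an earlier day, which has probability at most $kT/S$. Take $T=\lfloor S/2^{k+3}\rfloor=n^{2+1/k}/2^{O(k)}$. In the real process we get $\mathbb EY\ge k/4-2^k\,kT/S\ge k/8$. Dividing by $3/2$ proves the claim. ■

Thus an inequality as in Theorem 8, with leading factor $k/36$, must pay $n^{1/k}/2^{O(k)}$ per commodity. Redrawing the bits every $T$ days changes at most $n^2$ of the benchmark's routes each time. So the same amount must be paid per changed route, whatever additive constant is allowed.

### 5.2 Charging only for aggregate flow

One could instead charge the $\ell_1$ distance between vectors of edge flows. This never exceeds the edit distance, so our bounds on the algorithm's movement remain valid. But it makes the benchmark much stronger, because two streams of traffic can then exchange long subroutes almost for free. Corollary 6 has no analogue against that benchmark.

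**PROPOSITION 11.** *Suppose that both the algorithm and the benchmark hold fractional unit flows and pay the $\ell_1$ distance between consecutive flows. Suppose that the losses are arbitrary nonnegative numbers, shown before each move. Then every online algorithm has competitive ratio $\Omega(n^{1/4}/\sqrt{\log n})$ on a family of acyclic graphs.*

The proof, in the appendix, adapts the orthogonal-constraint argument from convex body chasing [14].

## 6. CONCLUSIONS

When rerouting is charged by edit distance, with polynomially related charges satisfying (1), the static benchmark of [4] can be replaced by an arbitrary sequence of routings. The price is a polylogarithmic factor on reconfiguration. Three questions remain.

1. For paths in acyclic graphs, the competitive ratio lies between $\log n$ and $\log^4n$. What is its true order?
2. In graphs with cycles, does Theorem 1 hold for an algorithm restricted to simple paths?
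3. Is the factor $\lambda$ needed in the convergence time given by Theorem 8?

## APPENDIX

**Proof of Lemma 9:** Let $m=|E|\le n^2$. First fix integer lengths $1\le z_e\le m+1$, and one shortest path between each pair of nodes. Write $\mathcal B(u,R)$ for the ball of radius $R$ around $u$, and $F_u(R)=\ln|\mathcal B(u,R)|$.

*Marks.* Let $b=\lceil(\log_2n)/k\rceil$, $H=2^b\le2n^{1/k}$, and $J=\lceil\log_2(n(m+1))/b\rceil=O(k)$. Draw $\sigma$ uniformly from $\{0,\dots,b-1\}$, and put $R_j=2^\sigma H^{j-1}$ for $j\ge1$.

For each level $1\le j\le J$, draw a random order of the nodes and a uniform radius $\theta\in[R_j,2R_j]$. The level-$j$ *center* of $u$ is the first node of $\mathcal B(u,\theta)$ in this order. An edge $f=uv$ is *marked* at level $j$ if its endpoints have different centers, or if an independent coin of bias $\min(1,z_f/R_j)$ succeeds. The *height* of $f$ is the largest level at which it is marked, or 0 if there is none.

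Suppose that $z_f\le R_j/2$. The two centers agree when the first node of the union of the two balls lies in their intersection. The union lies in $\mathcal B(u,\theta+z_f)$, and the intersection contains $\mathcal B(u,\theta-z_f)$. So, given $\theta$, the centers differ with probability at most $F_u(\theta+z_f)-F_u(\theta-z_f)$. Averaging over $\theta$ and adding the coin gives

$$\Pr[f\text{ is marked at level }j\mid\sigma]\le\frac{2z_f}{R_j}\big(1+F_u(4R_j)-F_u(R_j/2)\big). \tag{4}$$

This also holds when $z_f>R_j/2$, since the right side then exceeds 1.

*Kits.* The *kit* of $f$ consists of $f$ itself and, for each level $j\ge1$ up to its height, the shortest paths from both endpoints to their level-$j$ centers. If the height is $j\ge1$, these paths have total length at most $8R_j$.

Each power of two occurs among the $R_j$ with probability at most $1/b$. Summed over all powers of two, $F_u(4R)-F_u(R/2)$ is at most $3\ln n$. By (4), the expected length of the kit is at most

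$$z_f+16z_f\big(J+3\ln n/b\big)=O(k)\,z_f. \tag{5}$$

*Shortening a path.* Given a simple path $P$, *keep* each edge that is at least as high as all earlier edges, or at least as high as all later edges. The first and last edges are kept.

Consider a nonempty gap between consecutive kept edges $f$ and $f'$, and let $g$ be a highest edge in the gap. Since $g$ is not kept, there are strictly higher edges both at or before $f$ and at or after $f'$. Whichever rule kept $f$, it follows that $f$ is higher than $g$. The same holds for $f'$.

Let $j$ be the smaller of the heights of $f$ and $f'$. No edge of the gap is marked at level $j$, so its two ends have the same level-$j$ center. Replace the gap by the two shortest paths through that center. Doing this for every gap gives a walk made from the kits of the edges of $P$, with each kit member used at most once. The walk has at most three pieces per kept edge.

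To count the kept edges, fix $\sigma$ and let $\gamma=\ln(8(J+1))$. For $0\le j\le J$, let $P_j$ be the longest prefix of $P$ of length less than $\gamma R_{j+1}$. Note that $P_J=P$. If $P_j\ne P$, then with probability at least $1-e^{-\gamma}$ a level-$(j+1)$ coin succeeds on $P_j$ or on the next edge. In that event, every edge of height $j$ kept by the first rule lies in $P_j$.

The prefix $P_0$ has at most $\gamma H$ edges. For $j\ge1$, (4) shows that the expected number of level-$j$ marks in $P_j$ is at most $2\gamma H(1+\ln n)$. The same bounds hold for suffixes and the second rule. The coin events fail with total probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at most

$$16(J+1)\gamma H(1+\ln n)=O(n^{1/k}\log^3n)$$

kept edges. Let $\hat P_z$ be the shortened walk, conditioned on this bound. Its expected use of any edge is at most twice the unconditional expected use of that edge by the kits of the edges of $P$.

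*Choosing the lengths.* Let $a_z(e)$ be the expected number of times $e$ occurs in all kits together. Suppose that weights on paths have congestion at most 1. Then the paths through each edge $f$ have total weight at most 1, so the walks $\hat P_z$ put load at most $2a_z(e)$ on $e$.

For a probability vector $y$ on $E$, take $z_e=1+\lfloor my_e\rfloor$. Then $\sum_ez_e\le2m$, and (5) gives

$$\sum_ey_e\,a_z(e)\le\frac1m\sum_ez_e\,a_z(e)=O(k).$$

By the minimax theorem, some distribution on length functions has $\mathbb E_z\,a_z(e)=O(k)$ for every $e$. By Carathéodory's theorem, its support need have only $m+1$ members. Define $\hat P$ by drawing $z$ and then $\hat P_z$. Let $\mathcal S$ consist of all edges and the fixed shortest paths for each $z$ in the support. This proves (i) and (ii).

For the construction, note that an edge occurs at most $m(2J+1)$ times in the kits. So polynomially many samples estimate every $a_z(e)$ to within 1, with high probability. Run multiplicative weights [13] on $y$, answering each $y$ with the lengths above. The payoffs are polynomially bounded, so after polynomially many rounds the average regret is at most 1. The uniform distribution on the answers then has $\mathbb E_z\,a_z(e)=O(k)$ for every $e$. ■

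**Proof of Proposition 11:** Let $N$ be a large power of two. From the source, take $N$ disjoint *left* paths of $N$ arcs each. Into the sink, take $N$ disjoint *right* paths of $N$ arcs each. Add two hubs, with arcs from the end of every left path to both hubs, and from both hubs to the start of every right path. Then $n=\Theta(N^2)$. A unit flow induces distributions $x$ and $y$ on the left and right paths.

A task is a pair of sets $A,B\subseteq[N]$. The arcs from $A$ to the first hub, and from that hub to $B$, have no loss. The same holds for the complements of $A$ and $B$ at the second hub. All other hub arcs have loss $N$, and the paths have no loss. A flow has loss at least $N|x(A)-y(B)|$, and changing $x$ or $y$ costs $N$ times the $\ell_1$ change. So the movement and loss of a day total at least $N|x(A)-y(B)|$, where $x$ and $y$ are those of the previous day.

Let $h_1,\dots,h_{N-1}\in\{\pm1\}^N$ be the nonconstant rows of the Sylvester Hadamard matrix. Let $\sigma_j$ be independent random signs, and let $b=\lfloor\sqrt{N/\ln N}/8\rfloor$. On day $j$, let $A_j$ be the set where $h_j=1$, and let $B_j$ be a uniformly random set of size $N/2+\sigma_jb$. Given $\sigma_j$, the mean of $y(B_j)$ is $1/2+\sigma_jb/N$. Hence the algorithm pays at least $b$ per day in expectation.

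The benchmark takes $y^*$ uniform and

$$x^*=\frac1N\Big(\mathbf 1+\frac{2b}N\sum_j\sigma_jh_j\Big).$$

The entries of $x^*$ sum to 1, and by Hoeffding's inequality they are nonnegative with probability at least $1-2N^{-7}$. By orthogonality, $x^*(A_j)=y^*(B_j)$ for every $j$. After an initial move of cost $O(N)$, the benchmark therefore avoids all loss by changing only the hub arcs, at cost at most 4 per day. In the exceptional case it uses a single loss-free path each day, at total cost $O(N^2)$.

Its expected cost is thus $O(N)$, against at least $(N-1)b$ for the algorithm. Repeating the experiment overcomes any additive constant, and the ratio is $\Omega(b)=\Omega(n^{1/4}/\sqrt{\log n})$. ■
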